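# On the quasiconvexity of continuous functions with pseudoconvex sublevel sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized convex functions; Quasiconvexity; Pseudotangent cone; Nearest points

**Abstract.** A short proof is given of Ivanov's theorem that a continuous function on a convex subset of $\mathbf R^n$ is quasiconvex exactly when it has pseudoconvex sublevel sets with respect to the pseudotangent cone. The argument consists in projecting one point of a chord onto a sublevel set. The domain is not required to be open or closed.

## 1. Introduction

In this note we give a short proof of the main result of Ivanov [5, Theorem 2]. It says that, for continuous functions on a convex set $S\subset\mathbf R^n$, having pseudoconvex sublevel sets is the same as being quasiconvex. The original proof slides a ball along a chord of a sublevel set to an extremal position, in order to separate one prescribed endpoint from a tangent cone. We apply the hypothesis to both endpoints at once, which makes the sliding ball and its angle estimates unnecessary.

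The closest earlier work concerns sets. A closed subset of $\mathbf R^n$ which is pseudoconvex at all its points is convex. For this question, including its infinite-dimensional versions, see Borwein and O'Brien [3] and Borwein [2]. Ivanov's theorem can be deduced from that fact when $S$ is closed, but for general $S$ the sublevel sets need not be closed. When $S=\mathbf R^n$, the theorem also follows from the subdifferential criterion for quasiconvexity in Bui, Khanh and Tran [4, Theorem 2.2]. That criterion follows the scheme of Aussel, Corvellec and Lassonde [1] and rests on an approximate mean value theorem.

None of these results is used below. The tool we do use, that a nearest point confines the tangent cone to a half-space, is classical and also appears in [5]. We prove it where it is needed.

We now fix the notation. The closure, convex hull and relative interior of a set are denoted by $\operatorname{cl}$, $\operatorname{conv}$ and $\operatorname{ri}$. The norm and the distance are Euclidean, and the distance to the empty set is $+\infty$. If $S$ is convex, then $\operatorname{ri}S$ is convex and dense in $S$ [6, Theorems 6.2 and 6.3]. Since $\operatorname{ri}S$ is open in the affine hull of $S$, the set $\operatorname{cl}S\setminus\operatorname{ri}S$ is closed.

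For $p\in A\subset\mathbf R^n$, the Bouligand tangent cone and the pseudotangent cone are
$$T(A,p):=\{u\in\mathbf R^n \mid \exists\, t_k\to+0,\ \exists\, u_k\to u \text{ with } p+t_ku_k\in A \text{ for all } k\},$$
$$PT(A,p):=\operatorname{cl}\bigl(\operatorname{conv}T(A,p)\bigr).$$
For $f:S\to\mathbf R$ and $x\in S$ we write $L(x):=\{y\in S\mid f(y)\leqslant f(x)\}$. A function $f$ on a convex set $S$ is quasiconvex if
$$f\bigl((1-t)x+ty\bigr)\leqslant\max\{f(x),f(y)\}\quad\text{for all } x,y\in S,\ t\in[0,1].$$

Section 2 contains the proof, followed by a comparison with the original one.

## 2. Quasiconvexity of the continuous functions with pseudoconvex sublevel sets

**Definition 1** ([5, Definition 1]). A function $f:S\to\mathbf R$ belongs to the class $PCLS(PT)$ if
$$L(p)\subset p+PT\bigl(L(p),p\bigr)\quad\text{for all } p\in S. \tag{1}$$
The class $PCLS(T)$ is obtained by writing $T$ in place of $PT$.

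**Theorem 1** ([5, Theorem 2]). *Suppose that $S\subset\mathbf R^n$ is convex and $f:S\to\mathbf R$ is continuous. Then $f$ belongs to $PCLS(PT)$ exactly when it is quasiconvex.*

**Proof.** $1^0$) If $f$ is quasiconvex and $y\in L(p)$, then $p+t(y-p)\in L(p)$ for all $t\in[0,1]$. Hence $y-p\in T(L(p),p)$, which gives (1).

$2^0$) Conversely, let (1) hold, and suppose that $f((1-t)x+ty)>\max\{f(x),f(y)\}$ for some $x,y\in S$ and $t\in(0,1)$. This strict inequality survives small perturbations of $x$ and $y$ in $S$, so we may take $x,y\in\operatorname{ri}S$. Label them so that $f(y)\leqslant f(x)$, and put $L:=L(x)$.

The compact segment $[x,y]\subset\operatorname{ri}S$ lies at a distance $r>0$ from the closed set $\operatorname{cl}S\setminus\operatorname{ri}S$. On this segment the continuous function $\operatorname{dist}(\cdot,L)$ vanishes at $x$. It does not vanish identically, because $L$ is closed in $S$ and $[x,y]\not\subset L$. So we can choose
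$$z\in[x,y]\quad\text{with}\quad 0<\operatorname{dist}(z,L)<r.$$

$3^0$) Let $p$ be a point of $\operatorname{cl}L$ nearest to $z$. Then $0<\|z-p\|<r$, so $p\in S$. The point $p$ is a limit of points of $L$, and also of points of $[z,p)\subset S\setminus L$. By continuity $f(p)=f(x)$, and hence $L(p)=L$.

If $p+t_ku_k\in L$ with $t_k\to+0$ and $u_k\to u$, then $\|z-p\|^2\leqslant\|z-p-t_ku_k\|^2$, that is,
$$2\langle z-p,u_k\rangle\leqslant t_k\|u_k\|^2\to0 .$$
Thus the closed half-space $H:=\{u\mid\langle z-p,u\rangle\leqslant0\}$ contains $T(L,p)$, and therefore $PT(L,p)$. By (1), the convex set $p+H$ contains both $x$ and $y$, so it contains $z$. This means that $\|z-p\|^2\leqslant0$, a contradiction. $\square$

**Corollary 1** ([5, Corollary 1]). *A continuous function on a convex set $S\subset\mathbf R^n$ belongs to $PCLS(T)$ exactly when it is quasiconvex.*

**Proof.** Step $1^0$ shows that quasiconvex functions belong to $PCLS(T)$. The converse follows from Theorem 1, since $PCLS(T)\subset PCLS(PT)$. $\square$

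The relative interior and the number $r$ serve only to keep $p$ in the domain. If $S$ is closed, step $3^0$ applies to any $y\in L=L(x)$ and any $z\in[x,y]\setminus L$, and it is the entire proof of the converse. For other domains an arbitrary $z$ will not do.

**Example 1.** Let $S=\{w\in\mathbf R^2\mid w_2<1\}$, $f(w)=-|w_1|-w_2$, $x=(-2,0)$ and $y=(2,0)$. Then
$$L(x)=\{w\in S\mid |w_1|+w_2\geqslant2\}.$$
The points of $\operatorname{cl}L(x)$ nearest to the midpoint $(0,0)$ of $[x,y]$ are $(\pm1,1)$, and neither belongs to $S$.

**Remark 1.** The proof in [5] also uses the equality $f(p)=f(x)$ and the inclusion $PT(L,p)\subset H$, but it applies (1) only to the endpoint $y$. It therefore has to arrange that this particular point lies outside $p+H$, which takes three further steps:

- a ball of fixed radius is moved along the chord to a position defined by a supremum;
- an auxiliary quadratic function is minimized, in a second argument by contradiction, to obtain the angle inequality [5, (4)];
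- that inequality is converted into the strict inequality [5, (5)].

We replace all three by the observation that a half-space containing $x$ and $y$ contains $z$. In addition, [5] treats $L(x)$ as a closed set when choosing the contact point, although continuity makes it closed only relative to $S$. Our step $2^0$ supplies the justification for an arbitrary convex domain.

**Remark 2.** We did not use the polar characterization [5, Theorem 1], which needs neither continuity nor a convex domain. Write $T_x:=T(L(x),x)$ and $A^*:=\{\xi\mid\langle\xi,a\rangle\leqslant0\text{ for all }a\in A\}$. The characterization says that (1) holds exactly when $T_x^*=(L(x)-x)^*$ for all $x\in S$.

Its proof in [5] can be condensed as follows. The inclusion $(L(x)-x)^*\subset T_x^*$ always holds, since tangent vectors are limits of positive multiples of vectors in $L(x)-x$. By the bipolar theorem, $PT(L(x),x)=T_x^{**}$. Hence the reverse inclusion and condition (1) at $x$ both say that $\langle\xi,y-x\rangle\leqslant0$ for all $\xi\in T_x^*$ and $y\in L(x)$.
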